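\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ASU}{\mathsf{ASU}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\CP}{\mathsf{CP}}
\newcommand{\RE}{\mathsf{RE}}
\newcommand{\Beq}{\mathsf{Beq}}
\newcommand{\Weq}{\mathsf{Weq}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\xopt}{x_{\mathsf{opt}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}

\title{Equilibria immune to coalitions in games with random payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

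\begin{document}

\begin{abstract}
We study games with $n$ players, a fixed number $m$ of strategies per player, and nondegenerate i.i.d.\ payoffs with all exponential moments. Suppose first that the payoff distribution has no atoms. Then, with high probability, no Nash equilibrium is immune to deviations by pairs, whereas the largest $k$ for which some correlated equilibrium is immune to all coalitions of at most $k$ players is $n-\log_m n+O(1)$. We then compute the efficiency of these equilibria when $k\ge2$ lies below the threshold and $k/n\to c$. The average payoff in the worst one converges to the mean of the distribution. If coalitions can make side payments, and the largest possible payoff has probability less than $1/m$, then the average payoff in the best one converges to the solution of $I(x)=(1-c)\log m$, where $I$ is the large deviation rate of the payoffs. Without side payments we obtain the same limit for a class of distributions that includes the Gaussian ones and all Gaussian perturbations of bounded ones.
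\end{abstract}

\maketitle

\section{Introduction}

A Nash equilibrium protects an outcome against deviations by a single player. Aumann \cite{Aum59} proposed to protect it also against groups of players. The resulting strong equilibria often fail to exist, and this remains true when a mediator may correlate the players' choices \cite{MW}: the prisoner's dilemma is a counterexample with a coalition of size two. It is therefore natural to ask how large the coalitions are that can be withstood in a typical game, and how much welfare must be given up to withstand them.

Games with random payoffs make these questions precise. Quattropani and Scarsini \cite{QS} studied efficiency in games with many players, two strategies each, and i.i.d.\ payoffs. They proved that the optimal average social utility ($\ASU$) has a deterministic limit, given by a large deviation rate, and they found the corresponding limits for the best and worst pure Nash equilibria. Their results concern unilateral deviations. Here we consider coalitions of every size.

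\subsection{Our contribution}

Each of $n$ players has $m\ge 2$ strategies, and the payoffs are i.i.d.\ with a nondegenerate distribution $F$ having all exponential moments. A mediator draws a strategy profile and tells each player her own component. The members of a coalition may pool their recommendations and deviate jointly.

We first locate the existence threshold up to an additive constant. A very simple mediator, who recommends a uniformly chosen profile among those whose $\ASU$ is at least the mean of $F$, withstands all coalitions of up to $n-\log_m n-O(1)$ players, even if they can make side payments. If $F$ has no atoms, no mediator can improve on this by more than a constant, even if side payments are forbidden. For such $F$, no Nash equilibrium withstands all pairs.

We then study efficiency when coalitions have at most $k\sim cn$ members, with $k\ge2$ and below the threshold. The $\ASU$ of the worst equilibrium converges to the mean of $F$. With side payments, and when the top of the support of $F$ has mass less than $1/m$, the $\ASU$ of the best equilibrium converges to the solution of
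\[
I(x)=(1-c)\log m .
\]
The social optimum corresponds to $c=0$. Thus protection against coalitions of sublinear size is asymptotically free, and protection against larger ones has an explicit price. Without side payments we prove the same formula under a Gaussian-type condition on $F$.

The main work lies in the two impossibility results. They must cover every distribution on the $m^n$ profiles, chosen with full knowledge of the payoffs, so counting equilibria by their moments is not an option. We construct a blocking coalition from the distribution itself.

\subsection{Related literature}

The number of pure Nash equilibria in random games was studied by Goldberg, Goldman and Newman \cite{GGN}, Powers \cite{Pow}, Rinott and Scarsini \cite{RS}, and, in the presence of ties, by Amiet et al.\ \cite{ACSZ}. Cohen \cite{Coh} examined how often equilibria of random games are inefficient. The closest work is \cite{QS}, from which we take the model, the welfare criterion, and the description of the optimum through the rate $I$.

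Our notion of strong correlated equilibrium is that of Moreno and Wooders \cite{MW}, with a bound on the size of coalitions; Bloch and Dutta \cite{BD} study coalitions that form after the recommendations are received. Resilience is due to Abraham et al.\ \cite{ADGH}. Andelman, Feldman and Mansour \cite{AFM} introduced the strong price of anarchy, and Bachrach et al.\ \cite{BSTV} bounded it, also for correlated notions, in coalitionally smooth games. In response to nonexistence, Liu, Farina and Ozdaglar \cite{LFO} minimize the average gain of a deviating coalition and study the complexity of doing so. The gain from mediation under unilateral deviations is the subject of \cite{AMT,RSY}. We know of no earlier result on the existence threshold or the efficiency of coalitional correlated equilibria in random games.

Several ingredients are classical. The generic fragility of mixed equilibria to joint deviations goes back to Dubey \cite{Dub}; see also \cite{BGLSS}. Hiding a profile from every small group is the idea behind secret sharing \cite{Sha}. Lemma~\ref{le:dev} is a version of the description of random polytopes by rate functions due to Dyer, F\"uredi and McDiarmid \cite{DFM}. We also use Maurey's sampling argument \cite{Pis} and the scarcity of Pareto-maximal points in a random sample \cite{BS}.

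\subsection{Organization of the paper}

Section~\ref{se:model} contains the definitions and the main statements. Equilibria are constructed in Section~\ref{se:exist}, and deviations by pairs are treated in Section~\ref{se:pairs}. Section~\ref{se:tools} describes what a large coalition can obtain. This is used in Section~\ref{se:best} to bound the best equilibrium, and in Section~\ref{se:thr} to prove nonexistence. Section~\ref{se:ex} specializes the results to Gaussian and binary payoffs.

\section{Model and main results}\label{se:model}

Fix $m\ge2$. The set of players is $[n]$ and the set of profiles is $\Sigma=\mathbb Z_m^n$. For $C\subseteq[n]$ we write $s=(s_C,s_{-C})\in\Sigma_C\times\Sigma_{-C}$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The payoffs $u_i(s)$ are independent copies of a random variable $X\sim F$ with mean $\bar x$. Throughout, $X$ is not a.s.\ constant and
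\begin{equation}\label{eq:mgf}
\Lambda(t):=\log\E[e^{tX}]<\infty\qquad\text{for all }t\in\mathbb R .
\end{equation}
The upper large deviation rate is $I(x):=\sup_{t\ge0}[xt-\Lambda(t)]$. It is convex and vanishes on $(-\infty,\bar x]$. For a measure $\sigma$ on $\Sigma$ put
\[
u_i(\sigma):=\sum_s\sigma(s)u_i(s),\qquad \ASU(\sigma):=\frac1n\sum_{i}u_i(\sigma).
\]
We identify a profile with its point mass, and set $\SO:=\max_s\ASU(s)$ and $W_x:=\{s:\ASU(s)\ge x\}$.

A \emph{deviation} $\psi$ of a nonempty coalition $C$ assigns to each recommendation $a\in\Sigma_C$ a lottery $\psi(\cdot\mid a)$ on $\Sigma_C$. If the mediator uses the probability distribution $\sigma$, the gain of $i\in C$ is
\[
g_i:=\sum_{s}\sigma(s)\sum_{a'\in\Sigma_C}\psi(a'\mid s_C)\,\big[u_i(a',s_{-C})-u_i(s)\big].
\]
We say that $\sigma$ is
\begin{itemize}
\item \emph{$k$-strong} if no deviation with $|C|\le k$ has $g_i>0$ for all $i\in C$;
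\item \emph{$k$-collusion-proof} if no deviation with $|C|\le k$ has $\sum_{i\in C}g_i>0$;
\item \emph{$k$-resilient} if no deviation with $|C|\le k$ has $g_i>0$ for some $i\in C$.
\end{itemize}
The second notion is the one that allows side payments. The three sets of equilibria satisfy $\SE_k\supseteq\CP_k\supseteq\RE_k$ and decrease in $k$. For $k=1$ each is the set of correlated equilibria \cite{Aum74}. For a set $\mathcal E$ of equilibria, $\Beq(\mathcal E)$ and $\Weq(\mathcal E)$ denote the supremum and the infimum of $\ASU$ on $\mathcal E$.

The first statement shows that correlation is indispensable.

\begin{proposition}\label{pr:nash}
If $F$ has no atoms, then w.h.p.\ no Nash equilibrium, pure or mixed, is $2$-strong.
\end{proposition}

\begin{theorem}[Existence threshold]\label{th:thr}
There is a constant $K=K(F,m)$ such that the following hold.
\begin{enumerate}[\upshape(i)]
\item W.h.p.\ the uniform distribution on $W_{\bar x}$ belongs to $\CP_k$ for all $k\le n-\log_m n-K$.
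\item If $F$ has no atoms, then w.h.p.\ $\SE_k=\varnothing$ for all $k\ge n-\log_m n+K$.
\end{enumerate}
\end{theorem}

Let $b\le\infty$ be the supremum of the support of $F$. To describe the best equilibrium we use two conditions:
\begin{align}
&\Prob(X=b)<1/m;\tag{A}\label{A}\\
&\text{there is $v\in(0,1]$ such that $v\le\Lambda''(t)\le1/v$ for all $t\ge0$.}\tag{G}\label{G}
\end{align}
Condition \eqref{A} holds whenever $F$ has no atoms or $b=\infty$. Condition \eqref{G} implies $b=\infty$, and hence \eqref{A}. It holds when $X$ is the sum of a bounded variable and an independent Gaussian with positive variance, however small.

The rate $I$ is a continuous increasing bijection from $[\bar x,b)$ onto $[0,\beta_*)$, where $\beta_*:=-\log\Prob(X=b)\le\infty$. Under \eqref{A} we have $\beta_*>\log m$, so we can define
\[
x(c):=I^{-1}\big((1-c)\log m\big)\quad\text{for }c\in[0,1],\qquad \xopt:=x(0).
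\]

\begin{theorem}[Efficiency]\label{th:eff}
Let $k=k_n$ satisfy $2\le k\le n-\log_m n-K$, with $K$ as in Theorem~\ref{th:thr}, and $k/n\to c\in[0,1]$. The following limits hold in probability.
\begin{enumerate}[\upshape(i)]
\item $\Weq(\SE_k)\to\bar x$ and $\Weq(\CP_k)\to\bar x$.
\item Under \eqref{A}, $\Beq(\CP_k)\to x(c)$. If moreover $c<1$, then $\Beq(\RE_k)\to x(c)$.
\item Under \eqref{G}, $\Beq(\SE_k)\to x(c)$.
\end{enumerate}
\end{theorem}

The formula for $x(c)$ has a simple explanation. A coalition of size $cn$ is uncertain about $m^{(1-c)n}$ choices of the outsiders, and a fraction of about $e^{-nI(x)}$ of these lead to $W_x$. If $x<x(c)$, exponentially many candidates remain, and any deviation earns only the mean. If $x>x(c)$, the coalition can essentially decode the recommended profile and exploit it.

\section{Existence}\label{se:exist}

In all proofs we translate the payoffs so that $\bar x=0$, and we take $n$ large. We write $e_i$ for the $i$-th unit vector of $\Sigma$ and $y_+=\max\{y,0\}$. Distances in $\Sigma$ are Hamming distances. Put
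\[
h(\rho):=-\rho\log\rho-(1-\rho)\log(1-\rho)+\rho\log m .
\]
For $\rho\le1/2$, the number $e^{h(\rho)n}$ bounds both the size of a ball of radius $\rho n$ and the number of sets of at most $\rho n$ players. Note that $h(\rho)\to0$ as $\rho\to0$.

We use Chernoff's bound in the following form. Consider a centered variable with all exponential moments and upper rate $J$, and let $Y$ be the sum of at most $N$ independent copies of it, divided by $N$. Then $\Prob(Y\ge y)\le e^{-NJ(y)}$, and consequently
\begin{equation}\label{eq:cher}
\Prob\big(NJ(Y)>\beta\big)\le e^{-\beta},\qquad \E\big[e^{\lambda NJ(Y)}\big]\le\frac1{1-\lambda}\qquad(\beta\ge0,\ 0<\lambda<1).
\end{equation}
Also, by \eqref{eq:mgf}, for every $\eps>0$ the quantity $\E[(1+|X|)\ind_{|X|>\eps n}]$ decays faster than any exponential in $n$.

\begin{lemma}\label{le:size}
There are a constant $K_0$ and a sequence $\eps_n\to0$ such that, w.h.p., for all $s$,
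\[
\max_i|u_i(s)|\le\eps_nn,\quad \sum_i|u_i(s)|\le K_0n,\quad\sum_iI(u_i(s))\le K_0n,\quad\sum_{i\ne j}u_i(s+e_i+e_j)^2\le K_0n^2 .
\]
Moreover, for each $\eps>0$ there is $\delta>0$ such that, w.h.p., $\sum_{i\in C}|u_i(s)|\le\eps n$ for all $s$ and all $|C|\le\delta n$.
\end{lemma}

\begin{proof}
The first bound follows from the tail estimate above. The next three follow from the exponential Markov inequality and a union bound over $s$, using respectively $\E[e^{|X|}]<\infty$, $\E[e^{I(X)/2}]\le2$, and
\[
\E\big[\exp(X^2\ind_{|X|\le n}/n)\big]\le1+\E[X^2e^{|X|}]/n .
\]
The last claim fails with probability at most $(2m)^ne^{-t\eps n}\E[e^{t|X|}]^{\delta n}$. Choose $t$ large and then $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:thr}(i)]
Fix a coalition $C$ of size $j$ and distinct $a,a'\in\Sigma_C$. The variables
\[
D_r:=\ind_{(a,r)\in W_0}\sum_{i\in C}\big[u_i(a',r)-u_i(a,r)\big],\qquad r\in\Sigma_{-C},
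\]
are i.i.d. The total gain of any deviation of $C$ is a nonnegative combination of the sums $\sum_rD_r$. It therefore suffices to show that w.h.p.\ all these sums are negative, which also forces $W_0\neq\varnothing$.

Let $S_n$ be a sum of $n$ independent copies of $X$. By exchangeability and the central limit theorem,
\[
\E[D_r]=-\frac jn\,\E[(S_n)_+]\le-c_1\frac j{\sqrt n}
\]
for a constant $c_1>0$. Since $\Lambda(t)=O(t^2)$ on $[-2,2]$, the quantity $\E[e^{2|D_r|/\sqrt j}]$ is bounded, so $\E[D_r^2e^{|D_r|/\sqrt j}]\le c_2j$ for a constant $c_2$. Let $c_3=\min\{1,c_1/(2c_2)\}$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives $\E[e^{c_3D_r/\sqrt n}]\le\exp(-c_1c_3j/(2n))$. Hence
\[
\Prob\Big(\sum_rD_r\ge0\Big)\le\exp\Big(-\frac{c_1c_3}{2n}\,j\,m^{n-j}\Big).
\]
The sequence $jm^{n-j}$ is nonincreasing, so it is at least $m^Kn^2/2$ for $1\le j\le n-\log_mn-K$. There are at most $(1+m^2)^n$ triples $(C,a,a')$, and a union bound concludes the proof if $K$ is large.
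\end{proof}

\begin{proposition}\label{pr:lower}
Assume \eqref{A}. If $k/n\to c<1$ and $\bar x<x<x(c)$, then w.h.p.\ the uniform distribution on $W_x$ belongs to $\RE_k$.
\end{proposition}

\begin{proof}
By Cram\'er's theorem, $q:=\Prob(s\in W_x)=e^{-nI(x)+o(n)}$, so $qm^{n-k}$ is exponentially large. Let $\hat u=u\ind_{|u|\le n}$; w.h.p.\ $\hat u=u$ everywhere. For $|C|\le k$, $i\in C$ and $a\ne a'$, consider
\[
D_r:=\ind_{(a,r)\in W_x}\big[\hat u_i(a',r)-\hat u_i(a,r)\big],\qquad r\in\Sigma_{-C}.
\]
By exchangeability $\E[u_i(s)\ind_{s\in W_x}]\ge xq$, and the truncation changes expectations by $o(q)$. So the $D_r$ are i.i.d., with $\E[D_r]\le-xq/2$, $|D_r|\le2n$ and $\E[D_r^2]\le4n^2q$. Bernstein's inequality gives
\[
\Prob\Big(\sum_rD_r\ge0\Big)\le\exp\big(-\Omega(qm^{n-k}/n^2)\big).
\]
There are only exponentially many choices of $(C,i,a,a')$.
\end{proof}

\section{Deviations by pairs}\label{se:pairs}

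\begin{proof}[Proof of Proposition~\ref{pr:nash}]
The variables $q_i(s):=1-F(u_i(s))$ are i.i.d.\ uniform. Fix $q>0$ with $2m\sqrt q<1$. With probability at least $1-m^n2^nq^{n/2}$, every profile $s$ has at least $n/2$ players with $q_i(s)\ge q$. Given the payoffs at $s$, two such players both prefer $s+e_i+e_j$ with probability at least $q^2$, independently over pairs. The probability that no pair does so is $e^{-\Omega(n^2)}$. Thus w.h.p.\ no pure profile is $2$-strong.

Almost surely there are no ties, so no equilibrium has exactly one randomizing player. Suppose that, in an equilibrium, $i$ uses two strategies $a,a'$ and $j$ uses two strategies $r,r'$. Let $B_i$ be the difference in the expected payoff of $i$ when $j$ plays $r$ rather than $r'$, and define $B_j$ symmetrically. Let $i$ move mass $\theta_i$ from $a'$ to $a$, and let $j$ move mass $\theta_j$ from $r'$ to $r$. By indifference, their gains are $\theta_j(B_i+O(\theta_i))$ and $\theta_i(B_j+O(\theta_j))$. If $B_iB_j\ne0$, both are positive for small $\theta_i,\theta_j$ of suitable signs.

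It remains to show that, for fixed $i\neq j$ and $r\neq r'$, the set of games having an equilibrium with $B_i=0$ has probability zero. Adding $t\ind_{s_j=r}$ to $u_i$ leaves the equilibria unchanged and adds $t$ to $B_i$. Lebesgue-almost every game has finitely many equilibria \cite{Wil}, so by Fubini's theorem the set is Lebesgue-null. Being semialgebraic, it lies in the zero set of a nonzero polynomial. Such a set is null for every product of atomless measures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}(i)]
We have $\E\big[\sum_{s\in W_0}\ASU(s)\big]=O(m^n/\sqrt n)$, and $|W_0|\ge m^n/4$ w.h.p. So the $\ASU$ of the equilibrium in Theorem~\ref{th:thr}(i) tends to $0$. It remains to show that, for $\eps>0$, w.h.p.\ no $\sigma\in\SE_2$ has $\ASU(\sigma)<-2\eps$.

Take $\delta$ from Lemma~\ref{le:size}, set $q=\eps^2/(\eps^2+4\E[X^2])$, and fix an integer $L>16K_0/(\eps q\delta)^2$. For profiles $s^1,\dots,s^L$, not necessarily distinct, put
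\[
\hat a_{ij}:=\frac1L\sum_{l=1}^Lu_i(s^l+e_i+e_j).
\]
Call $\{i,j\}$ \emph{good} if $\hat a_{ij}\ge-\eps/2$ and $\hat a_{ji}\ge-\eps/2$. These two variables are independent and centered, with variance at most $\E[X^2]$. By Cantelli's inequality a pair is good with probability at least $q^2$. The number of good pairs in a given set of players depends on at most $Ln^2$ payoffs, and each payoff affects at most $L$ pairs. By the bounded differences inequality, a set of more than $\delta n$ players contains at least $(q\delta n)^2/4$ good pairs with probability $1-e^{-\Omega(n^2)}$. So w.h.p.\ this holds for all such sets and all $s^1,\dots,s^L$.

Suppose that $\ASU(\sigma)<-2\eps$. By Lemma~\ref{le:size}, the set $T=\{i:u_i(\sigma)<-\eps\}$ has more than $\delta n$ elements. Let $a_{ij}=\sum_s\sigma(s)u_i(s+e_i+e_j)$. If $s^1,\dots,s^L$ are sampled independently from $\sigma$, the mean of $\sum_{i\ne j}(a_{ij}-\hat a_{ij})^2$ is at most $K_0n^2/L$. Hence, for some sample, fewer than $(q\delta n)^2/4$ ordered pairs have $|a_{ij}-\hat a_{ij}|>\eps/2$. Some good pair in $T$ therefore has $a_{ij},a_{ji}\ge-\eps$. Both of its members gain if each adds $1$ to her recommendation.
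\end{proof}

\section{Deviations by large coalitions}\label{se:tools}

Suppose that a coalition has narrowed the play of the outsiders down to a bounded list. The next lemma says that it can then prescribe its members' payoffs against each entry of the list, within a budget of $\log m$ per member.

\begin{lemma}\label{le:dev}
Fix $L\in\mathbb N$ and $\kappa>0$. Either fix $x_*\in(0,b)$, or assume \eqref{G} and put $x_*=\infty$. W.h.p.\ the following holds. For every coalition $C$, all distinct $r^1,\dots,r^\ell\in\Sigma_{-C}$ with $\ell\le L$, and all real targets $0\le x_{ij}\le x_*$ whose cost satisfies
\[
\sum_{i\in C}\sum_{j\le\ell}I(x_{ij})\le|C|\log m-\kappa n,
\]
there is a lottery $\xi$ on $\Sigma_C$ such that, for all $i\in C$,
\[
|u_i(\xi,r^j)-x_{ij}|\le\kappa\quad(j\le\ell),\qquad|u_i(\xi,r)|\le\kappa\quad(r\notin\{r^1,\dots,r^\ell\}).
\]
\end{lemma}

\begin{proof}
Put $t_{ij}=I'(x_{ij})$, so that $\Lambda'(t_{ij})=x_{ij}$. Under \eqref{G} we have $v\le I''\le1/v$ on $(0,\infty)$, and therefore
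\begin{equation}\label{eq:quad}
vx^2/2\le I(x)\le x^2/(2v),\qquad I'(x)\le x/v\qquad(x\ge0).
\end{equation}
So in both cases, uniformly, $x_{ij}=O(\sqrt n)$, $\sum t_{ij}^2=O(n)$ and $\Lambda''(t_{ij})=O(1)$. We will obtain errors $o(1)$, so we may round the targets down to multiples of $1/n$. This leaves $e^{O(n\log n)}$ choices of $C$, $(r^j)$ and $(x_{ij})$. Fix one, and for $a\in\Sigma_C$ define
\[
Z(a):=\sum_{i,j}\big[t_{ij}u_i(a,r^j)-\Lambda(t_{ij})\big],\qquad\omega(a):=e^{Z(a)}\ind_{e^{Z(a)}\le V},\qquad V:=m^{|C|}e^{-\kappa n/2}.
\]
Under the probability measure with density $e^{Z(a)}$ the payoffs are independent, $u_i(a,r^j)$ has mean $x_{ij}$ and bounded variance, and the other payoffs keep their law. Under this measure $Z(a)$ has mean $\sum I(x_{ij})\le\log V-\kappa n/2$ and variance $O(n)$. By Chebyshev's inequality, $\E[\omega(a)]=1-O(1/n)$.

Fix $i\in C$ and $r\in\Sigma_{-C}$. Let $x=x_{ij}$ if $r=r^j$, and $x=0$ if $r$ is not in the list. The Cauchy--Schwarz inequality under the tilted measure gives $\E[\omega(a)(u_i(a,r)-x)]=O(n^{-1/2})$. Since $\omega\le m^n$, it follows that
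\[
f(a):=(u_i(a,r)-x)\ind_{|u_i(a,r)|\le n}
\]
satisfies $\E[\omega f]=o(1)$. The variables $\omega(a)f(a)$ are i.i.d.\ in $a$, bounded by $2nV$, and have second moment at most $4n^2V$. By Bernstein's inequality, their average is within $1/n$ of its mean, except with probability $2\exp(-\Omega(e^{\kappa n/2}/n^4))$. The same holds with $f=1$. Take a union bound over all choices, including $i$ and $r$, and let $\xi$ be proportional to $\omega$. By Lemma~\ref{le:size}, w.h.p.\ the truncation in $f$ is never active.
\end{proof}

To use this lemma we need members whose current payoffs can be beaten cheaply. A \emph{pattern} $\pi$ consists of distinct shifts $d^1=0,d^2,\dots,d^\ell\in\Sigma$ and weights $\nu_1,\dots,\nu_\ell$, which are nonnegative multiples of $n^{-2}$ with sum at most $1$. Let $\cP(L,\rho,w)$ be the set of patterns in which $\ell\le L$, $\nu_1\ge w$, and every shift has at most $\rho n$ nonzero coordinates. For fixed $L,w>0$ and $0<\rho\le1/2$,
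\begin{equation}\label{eq:count}
|\cP(L,\rho,w)|\le e^{2Lh(\rho)n}.
\end{equation}
A player is \emph{moved} by $\pi$ if some shift is nonzero in her coordinate. At most $L\rho n$ players are moved. Put
\[
Y_i(s,\pi):=\sum_j\nu_ju_i(s+d^j).
\]
For fixed $s$ and $\pi$ these variables are i.i.d.\ in $i$. Let $J_\pi$ be their upper rate, and for $0<\beta<\beta_*$ let $t(\beta):=I'(I^{-1}(\beta))$.

\begin{lemma}\label{le:rate}
Let $\nu_1\ge w>0$ and $0<\beta<\beta_*$. The equation $J_\pi(y)=\beta$ has a unique solution $y_\pi(\beta)$, which lies in $(0,I^{-1}(\beta)]$. There are $x_j\in[0,I^{-1}(\beta)]$ such that
\begin{equation}\label{eq:split}
\sum_j\nu_jx_j=y_\pi(\beta),\qquad\sum_jI(x_j)=\beta .
\end{equation}
Moreover, $y_\pi(\beta)-y_\pi(\beta')\ge w(\beta-\beta')/t(\beta)$ for $0<\beta'<\beta$.
\end{lemma}

\begin{proof}
The logarithmic moment generating function of $Y_i$ is $\sum_j\Lambda(\theta\nu_j)$. For $\theta\ge0$ put $x_j=\Lambda'(\theta\nu_j)$ and $y=\sum_j\nu_jx_j$. Then $J_\pi(y)=\sum_jI(x_j)$ and $J_\pi'(y)=\theta$. As $\theta$ grows, $J_\pi(y)$ increases continuously and strictly from $0$ to a limit of at least $\beta_*$. As long as it is at most $\beta$, we have $I(x_j)\le\beta$ for all $j$, and in particular $\theta\le t(\beta)/w$. All claims follow.
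\end{proof}

\begin{lemma}\label{le:low}
Assume \eqref{A}. For every $w\in(0,1)$ there is $\tau\in(0,1/4)$ with the following property. If $Lh(\rho)\le\tau/4$, then w.h.p., for all $s\in\Sigma$ and $\pi\in\cP(L,\rho,w)$, the set
\[
\Low(s,\pi):=\{i:J_\pi(Y_i(s,\pi))\le\log m-\tau\}
\]
has at least $\tau n$ elements.
\end{lemma}

\begin{proof}
We first improve \eqref{eq:cher} by a constant factor, uniformly in $\pi$. By \eqref{A} there are $\alpha<\alpha'$ with $p:=\Prob(X>\alpha)<1/m$ and $p':=\Prob(X\ge\alpha')>0$. Put $q_0=(p+1/m)/2$. For a small $\tau_0>0$, let $y=y_\pi(\log m-\tau_0)$ and $q=\Prob(Y_i>y)$. We claim that $q\le e^{-\tau_0}/m$.

This is clear if $q\le q_0$, so let $q>q_0$. Write $Y_i=\nu_1X+Z$ with $Z$ independent of $X$. Then $q\le p+\Prob(Z>y-\nu_1\alpha)$, and hence
\[
\Prob\big(Y_i>y+\nu_1(\alpha'-\alpha)\big)\ge p'\,\Prob(Z>y-\nu_1\alpha)\ge p'(q_0-p).
\]
So $\E[Y_i\mid Y_i>y]\ge y+\gamma$, where $\gamma=w(\alpha'-\alpha)p'(q_0-p)$. By Jensen's inequality $\E[e^{\theta Y_i}]\ge qe^{\theta(y+\gamma)}$ for $\theta\ge0$. Since $J_\pi$ is convex, $J_\pi(0)=0$ and $y\le\xopt$,
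\[
\log(1/q)\ge J_\pi(y+\gamma)\ge(1+\gamma/\xopt)(\log m-\tau_0)\ge\log m+\tau_0,
\]
provided that $\tau_0$ is small in terms of $w$, $F$ and $m$. This proves the claim.

For $\tau\le\tau_0$ small enough it follows that
\[
\Prob\big(|\Low(s,\pi)|<\tau n\big)\le e^{h(\tau)n}\big(e^{-\tau_0}/m\big)^{(1-\tau)n}\le m^{-n}e^{-\tau n}.
\]
Now use \eqref{eq:count} and a union bound.
\end{proof}

Finally, rare profiles do not accumulate.

\begin{lemma}\label{le:sparse}
Fix $\beta>0$. Let $A$ contain each profile independently, with probability at most $e^{-\beta n}$. There are $\rho_*\in(0,1/2)$ and $K_1\in\mathbb N$ such that w.h.p.\ every ball of radius $\rho_*n$ contains at most $K_1$ points of $A$.
\end{lemma}

\begin{proof}
Choose $\rho_*$ with $h(\rho_*)\le\beta/2$. The probability of failure is at most $m^ne^{-(K_1+1)\beta n/2}$.
\end{proof}

\section{The best equilibrium}\label{se:best}

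We need two more estimates. The first says that a diffuse measure on a small ball cannot reward the players. The second bounds the cost of payoffs averaged over many profiles.

\begin{lemma}\label{le:dust}
Let $\eta>0$, let $L\ge8\log(2m)/\eta$ be an integer, and let $h(\rho)\le\eta/8$. W.h.p., every nonnegative measure $\mu$ on a ball of radius $\rho n$, with total mass at most $1$ and atoms at most $1/L$, satisfies $\sum_iI(u_i(\mu))\le\eta n$.
\end{lemma}

\begin{proof}
By convexity it suffices to consider the extreme measures, which give mass $1/L$ to each of at most $L$ points of the ball. There are at most $m^n2^Le^{Lh(\rho)n}$ of them. By \eqref{eq:cher} with $\lambda=1/2$, each violates the bound with probability at most $2^ne^{-L\eta n/2}$.
\end{proof}

\begin{lemma}\label{le:avg}
Fix $L$ and $\delta\in(0,\log m)$, and let $N=\lceil e^{\delta n/2}\rceil$. W.h.p., for all shifts $d^1,\dots,d^\ell$ with $\ell\le L$, and all sets $S$ of $N$ profiles such that the $N\ell$ profiles $s+d^j$ are distinct,
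\[
\sum_{i\in[n]}\sum_{j\le\ell}I\Big(\frac1N\sum_{s\in S}u_i(s+d^j)\Big)\le n(\log m-\delta/3).
\]
\end{lemma}

\begin{proof}
The averages are independent. By \eqref{eq:cher} with $\lambda=1-1/N$ and a union bound, the probability of failure is at most
\[
Lm^{nL}\Big(\frac{em^n}N\Big)^NN^{nL}e^{-(N-1)n(\log m-\delta/3)}\le\exp\big(-Nn\delta/6+N+O(n^2)\big).\qedhere
\]
\end{proof}

The upper bounds in Theorem~\ref{th:eff} follow from a stronger statement: an equilibrium almost never recommends a profile above the critical level.

\begin{proposition}\label{pr:upper}
Assume \eqref{A}. Let $0<c'<c\le1$, $x(c')<x<b$ and $\eps\in(0,1)$. W.h.p., every $\sigma\in\CP_{\lfloor cn\rfloor}$ satisfies $\sigma(W_x)<\eps$. Under \eqref{G} the same holds for every $\sigma\in\SE_{\lfloor cn\rfloor}$.
\end{proposition}

\begin{proof}
We first fix the constants. Take $\rho_*$ and $K_1$ from Lemma~\ref{le:sparse} for $A=W_x$. Put $w=\eps/(8K_1)$, take $\tau$ from Lemma~\ref{le:low}, and set
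\[
\tau_1=\min\{(1-c')\tau/4,\ (c-c')/2\}.
\]
Under \eqref{G}, also set
\[
c''=\min\Big\{c',\ \tau_1,\ \frac{\tau\tau_1v^2w^2}{6K_0}\Big\},\qquad\delta=\frac{c''\rho_*}4,\qquad\delta'=\min\Big\{\frac{\tau\tau_1}2,\ \frac{c'\delta}4\Big\}.
\]
Next choose $\kappa,\eta>0$ small in terms of these constants, as required in Steps 4 and 5. Then choose an integer $L\ge\max\{1/w,\,8\log(2m)/\eta\}$. Finally choose $\rho<\rho_*/2$ with $L\rho\le\tau_1$ and $Lh(\rho)\le\min\{\tau,\kappa,\eta,\delta\}/8$, omitting $\delta$ if \eqref{G} is not assumed.

We work on the events of the preceding lemmas. Lemma~\ref{le:dev} is used with $\kappa^2$ in place of $\kappa$, and with $x_*=\xopt$, or $x_*=\infty$ under \eqref{G}. We need two further events. First, $J_\pi((1+\kappa)y_\pi(\log m))\ge(1+\kappa)\log m$ by convexity. So Chernoff's bound and \eqref{eq:count} give, w.h.p.,
\begin{equation}\label{eq:total}
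\sum_iY_i(s,\pi)\le(1+\kappa)\,y_\pi(\log m)\,n\qquad\text{for all }s\in\Sigma,\ \pi\in\cP(L,\rho,w).
\end{equation}
Second, let $R_\gamma$ be an auxiliary uniformly random set of $\lceil\gamma n\rceil$ players. Let $q_\gamma(s,s')$ be the probability that $s$ and $s'$ agree on $R_\gamma$. Then $q_\gamma(s,s')\le e^{-\gamma\operatorname{dist}(s,s')}$ and $\sum_sq_\gamma(s,s')\le m^{(1-\gamma)n}$. We claim that, for some constant $\zeta>0$, w.h.p.\ the pair $(A,\gamma)=(W_x,c')$ satisfies
\begin{equation}\label{eq:far}
\sum_{s\in A:\ \operatorname{dist}(s,s')>\rho n}q_\gamma(s,s')\le e^{-\zeta n}\qquad\text{for all }s'\in\Sigma.
\end{equation}
Indeed, $I(x)>(1-c')\log m$. So, for small $\zeta$, the left side is a sum of independent nonnegative variables, each at most $e^{-2\zeta n}$, with total mean at most $e^{-2\zeta n}$. The exponential Markov inequality with parameter $e^{2\zeta n}$ bounds the probability of failure by $m^n\exp(2-e^{\zeta n})$.

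Now fix a game in all these events and a distribution $\sigma$ with $\sigma(W_x)\ge\eps$. We construct a profitable deviation. From here on, probabilities refer only to $R_\gamma$.

\smallskip\noindent\emph{Step 1: centers.}
Repeatedly select a remaining point of $W_x$ of largest mass, and delete the ball of radius $\rho_*n$ around it. The selected points are more than $\rho_*n$ apart, and their total mass is at least $\eps/K_1=8w$. The balls $\cB(s)$ of radius $\rho n$ around them are disjoint. Put $M_s=\sigma(\cB(s))$, and call a selected point a \emph{center} if $\sigma(s)>2wM_s$. The centers have total mass at least $6w$.

For a center $s$, call a profile in $\cB(s)$ \emph{heavy} if its mass is at least $M_s/L$. List the heavy profiles as $s+d^j$, with $d^1=0$. Let $\nu_j$ be $\sigma(s+d^j)/M_s$, rounded down to a multiple of $n^{-2}$. This defines the pattern $\pi\in\cP(L,\rho,w)$ of $s$. For a coalition $C$, let $\pi^C\in\cP(L,\rho,w)$ be obtained by keeping only the shifts that vanish on $C$, with their weights.

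\smallskip\noindent\emph{Step 2: decoding.}
Say that $C$ \emph{isolates} a center $s$ if
\[
\sigma\{s'\notin\cB(s):s'_C=s_C\}\le n^{-2}\sigma(s).
\]
This property passes to supersets of $C$. Two distinct centers isolated by $C$ differ on $C$, since otherwise each would have mass at most $n^{-2}$ times that of the other.

Suppose that a set $A$ of centers and a number $\gamma$ satisfy \eqref{eq:far}. Averaging \eqref{eq:far} over $s'\sim\sigma$ and using Markov's inequality, we get
\[
\sum_{s\in A}\sigma(s)\,\Prob(R_\gamma\text{ does not isolate }s)\le n^2e^{-\zeta n}.
\]
Hence, apart from a set of mass $o(1)$, each point of $A$ is isolated by $R_\gamma$ with probability at least $1-n^{-3}$. In particular, the set $A_*$ of centers that are isolated by $R_{c'}$ with probability at least $1-n^{-3}$ has mass at least $5w$.

\smallskip\noindent\emph{Step 3: the gain at one recommendation.}
Let $C$ isolate a center $s$ with pattern $\pi$. Let $\mu$ be the restriction of $\sigma/M_s$ to the profiles of $\cB(s)$ that agree with $s$ on $C$ and are not heavy. Put $z_i(s)=u_i(\mu)$. By Lemma~\ref{le:dust},
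\begin{equation}\label{eq:z}
\sum_iI(z_i(s))\le\eta n .
\end{equation}
Let $x_{ij}$ be targets, indexed by $i\in C$ and the shifts of $\pi^C$, with cost at most $|C|\log m-\kappa^2n$. Apply Lemma~\ref{le:dev} with $r^j=(s+d^j)_{-C}$. If $C$ plays the resulting lottery after the recommendation $s_C$, and obeys otherwise, then each $i\in C$ gains at least
\begin{equation}\label{eq:gain}
M_s\Big(\sum_j\nu_jx_{ij}-Y_i(s,\pi^C)-z_i(s)-2\kappa\Big).
\end{equation}
Indeed, after division by $M_s$, the lottery earns at least $\sum_j\nu_jx_{ij}-\kappa^2(1+n^{-2})$ on this recommendation. Obedience earns at most $Y_i(s,\pi^C)+z_i(s)+(L+1)/n$, where the last term accounts for the rounding and for the profiles outside $\cB(s)$.

\smallskip\noindent\emph{Step 4: with side payments.}
Fix $s\in A_*$, with pattern $\pi$, and let $R=R_{c'}$. For any numbers $f_i$, the variance of $\sum_{i\in R}f_i$ is at most $\sum_if_i^2$. There are at most $2^L$ possible values $\pi'$ of $\pi^R$, and for each of them $\sum_iY_i(s,\pi')^2=o(n^2)$ by Lemma~\ref{le:size}. By Chebyshev's inequality, applied to each $\pi'$, we can choose $R$ so that it isolates $s$ and
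\[
\sum_{i\in R}Y_i(s,\pi^R)\le c'\sum_iY_i(s,\pi^R)+o(n),\qquad|\Low(s,\pi^R)\setminus R|\ge3\tau_1n .
\]
Form $C$ by adding to $R$ exactly $\lceil\tau_1n\rceil$ new players from $\Low(s,\pi^R)$ who are not moved by $\pi$. Then $|C|\le cn$ and $\pi^C=\pi^R$.

Let $y=y_{\pi^C}(\log m)\le\xopt$ and $\gamma_0=w\tau/t(\log m)$. By Lemma~\ref{le:rate}, each added player has $Y_i\le y-\gamma_0$. Together with \eqref{eq:total}, this gives
\[
\sum_{i\in C}Y_i(s,\pi^C)\le|C|y+\kappa\xopt n-\gamma_0\tau_1n+o(n).
\]
Use the targets $x_{ij}=(1-\kappa)x_j$, with $x_j$ from \eqref{eq:split} for $\pi^C$ and $\beta=\log m$. Their cost is at most $(1-\kappa)|C|\log m$, which is within the budget if $\kappa\le c'/2$. By \eqref{eq:z} and Jensen's inequality, $\sum_iz_i(s)_+\le nI^{-1}(\eta)$. Summing \eqref{eq:gain} over $C$, the total gain is at least
\[
M_sn\big(\gamma_0\tau_1-2\kappa\xopt-2\kappa-I^{-1}(\eta)-o(1)\big).
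\]
This is positive for small $\kappa$ and $\eta$, so $\sigma\notin\CP_{\lfloor cn\rfloor}$.

\smallskip\noindent\emph{Step 5: without side payments.}
Assume \eqref{G}. We claim that there are a coalition $C$ with $|C|\le cn$, a nonempty set $S$ of centers isolated by $C$ and sharing a pattern $\pi$, and targets $x_{ij}\ge0$, such that
\begin{equation}\label{eq:claim}
\sum_j\nu_jx_{ij}\ge\frac1{|S|}\sum_{s\in S}Y_i(s,\pi^C)-\kappa\quad(i\in C),\qquad\sum_{i\in C}\sum_jI(x_{ij})\le|C|\log m-\delta'n .
\end{equation}
Here $j$ ranges over the shifts of $\pi^C$.

Suppose first that $|A_*|\le e^{\delta n}$. Any profile is within distance $\rho_*n/2$ of at most one center. So for $(A,\gamma)=(A_*,c'')$ the left side of \eqref{eq:far} is at most $e^{-c''\rho n}+e^{\delta n-c''\rho_*n/2}$, which is exponentially small. By Step 2, some $s\in A_*$ is isolated by $R=R_{c''}$ with probability at least $1-n^{-3}$. Let $\pi$ be its pattern, and put
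\[
f_i=\sum_j\nu_jI(u_i(s+d^j)),
\]
summing over all shifts of $\pi$. By Lemma~\ref{le:size}, $\sum_if_i\le K_0n$. By Markov's inequality we can choose $R$ so that it isolates $s$ and $\sum_{i\in R}f_i\le3c''K_0n$. Since $\Lambda\ge0$, we have $J_{\pi^R}(y)\le I(y/\nu_1)$. Writing $Y_i=Y_i(s,\pi^R)$, we deduce from \eqref{eq:quad} and the Cauchy--Schwarz inequality that
\[
J_{\pi^R}(Y_i)\le\frac{(Y_i)_+^2}{2vw^2}\le\frac{f_i}{v^2w^2},\qquad\text{so}\qquad\sum_{i\in R}J_{\pi^R}(Y_i)\le\frac{\tau\tau_1n}2 .
\]
Form $C$ by adding to $R$ exactly $\lceil\tau_1n\rceil$ new players from $\Low(s,\pi^R)$ who are not moved by $\pi$, and let $S=\{s\}$. Give member $i$ the targets \eqref{eq:split} for $\beta=J_{\pi^R}(Y_i)$ if $Y_i>0$, and zero targets otherwise. The cost is at most $\tau\tau_1n/2+\lceil\tau_1n\rceil(\log m-\tau)$, so \eqref{eq:claim} holds.

Suppose now that $|A_*|>e^{\delta n}$. By \eqref{eq:count}, some set $S'\subseteq A_*$ of $\lceil e^{\delta n/2}\rceil$ centers shares a pattern $\pi$. Let $x_{ij}$ be the positive part of the average of $u_i(s+d^j)$ over $S'$. By Lemma~\ref{le:avg} and Markov's inequality, $R=R_{c'}$ satisfies
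\[
\sum_{i\in R}\sum_jI(x_{ij})\le|R|(\log m-\delta/4)
\]
with probability bounded away from zero. With probability at least $1-1/n$, it isolates all but a fraction $n^{-2}$ of $S'$. Let $C$ be a realization with both properties, and let $S$ consist of the points of $S'$ that it isolates. The averages of $Y_i(s,\pi^C)$ over $S$ and over $S'$ differ by at most $2/n$. So \eqref{eq:claim} holds in this case too.

It remains to turn \eqref{eq:claim} into a strict gain for every member. Let $\bar z_i$ be the average of $z_i(s)$ over $S$, and increase $x_{i1}$ by $\Delta_i=((\bar z_i)_++4\kappa)/w$. By \eqref{eq:z}, \eqref{eq:claim} and \eqref{eq:quad}, the Euclidean norms satisfy
\[
\|\Delta\|\le\frac{\sqrt{2\eta/v}+4\kappa}w\,\sqrt n,\qquad\|x_{\cdot1}\|\le\sqrt{\frac{2n\log m}v}.
\]
The cost increases by at most $(\|x_{\cdot1}\|\,\|\Delta\|+\|\Delta\|^2)/v$, which is at most $(\delta'-\kappa^2)n$ for small $\kappa$ and $\eta$. So Step 3 applies at every $s\in S$. Let $M=\min_{s\in S}M_s$. After the recommendation $s_C$, for $s\in S$, let $C$ play the corresponding lottery with probability $M/M_s$. In all other cases it obeys. These recommendations are distinct, so by \eqref{eq:gain} and \eqref{eq:claim} each member gains at least $M|S|\kappa>0$. Thus $\sigma\notin\SE_{\lfloor cn\rfloor}$.
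\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}(ii) and (iii)]
The lower bounds follow from Proposition~\ref{pr:lower} if $c<1$, and from Theorem~\ref{th:thr}(i) if $c=1$. For the upper bounds let $x(c)<x<b$. If $c=0$, then w.h.p.\ $W_x=\varnothing$ by Chernoff's bound. If $c>0$, choose $0<c'<c_1<c$ with $x(c')<x$. Eventually $k\ge c_1n$. Proposition~\ref{pr:upper} and Lemma~\ref{le:size} then give, w.h.p., $\ASU(\sigma)\le x+\eps K_0$ for every equilibrium in question. Let $\eps\downarrow0$ and $x\downarrow x(c)$.
\end{proof}

\section{Nonexistence}\label{se:thr}

In this section $F$ has no atoms. We show that immunity to very large coalitions forces a small support, and that a small support can be decoded by a coalition of moderate size.

We use the relative deviation inequalities of Vapnik and Chervonenkis (see \cite[Theorem~5.1]{BBL}). Let $\hat Q$ be the empirical measure of $M$ independent points with law $Q$. Consider a class of sets $H$ that has at most $\mathcal N$ traces on any $2M$ points. Then, for $t>0$, with probability at least $1-8\mathcal Ne^{-Mt^2/4}$, all sets in the class satisfy
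\begin{equation}\label{eq:vc}
Q(H)-\hat Q(H)\le t\sqrt{Q(H)},\qquad\hat Q(H)-Q(H)\le t\sqrt{\hat Q(H)}.
\end{equation}

\begin{lemma}\label{le:pareto}
For every $\delta>0$ there is an integer $K_2$ such that, with $g=\lfloor\log_mn\rfloor-K_2$, w.h.p.\ every $\sigma\in\SE_{n-g}$ is supported on at most $e^{\delta n}$ profiles.
\end{lemma}

\begin{proof}
Let $K_2\ge2$, $C=[n-g]$, $M=m^{n-g}$ and $N=m^g\le m^{-K_2}n$. The $M$ arrays $U(a)=(u_i(a,r))_{i\in C,\,r\in\Sigma_{-C}}$ are i.i.d.; call their law $Q$. Consider the sets
\[
H(\lambda,z)=\Big\{U:\sum_{i\in C}\lambda_iU_{i,r}>z_r\text{ for all }r\Big\},\qquad\lambda\in\mathbb R^C,\quad z_r\in[-\infty,\infty).
\]
Each is an intersection of $N$ half-spaces, and each half-space involves a fixed block of at most $n$ coordinates. By Sauer's lemma, $\mathcal N\le(2M+1)^{(n+1)N}=e^{O(n^3)}$. Apply \eqref{eq:vc} with $Mt^2=n^4/4$. W.h.p., every such set $H$ contains at most $2MQ(H)+n^4$ of the arrays, and it contains at least one if $MQ(H)\ge n^4$.

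Let $\sigma\in\SE_{n-g}$. The gain vectors of $C$ form a convex set that misses the open positive orthant. By separation, there is a nonzero $\lambda\ge0$ such that $\sum_i\lambda_ig_i\le0$ for all deviations. Let
\[
\Phi(z)=\Prob\Big(\sum_{i\in C}\lambda_iX_i>z\Big)
\]
for fresh independent copies $X_i$ of $X$. The function $\Phi$ is continuous, and $Q(H(\lambda,z))=\prod_r\Phi(z_r)$.

Suppose that $a\in\Sigma_C$ is recommended with positive probability, and put $Z_r=\sum_i\lambda_iu_i(a,r)$. No array $U(a')$ lies in $H(\lambda,Z)$, since replacing $a$ by $a'$ would then increase the weighted payoff. Hence
\[
\sum_r-\log\Phi(Z_r)\ge\log(M/n^4).
\]
Let $T=\lfloor\log(M/n^4)\rfloor-N$, which is positive. Rounding down, we find integers $j_r\ge0$ with sum $T$ such that, for each $r$, either $j_r=0$ or $j_r<-\log\Phi(Z_r)$. For each integer $j\geq 0$ fix $z(j)$ with $\Phi(z(j))=e^{-j}$, taking $z(0)=-\infty$. Then $U(a)$ lies in $H(\lambda,(z(j_r))_r)$, which has $Q$-measure $e^{-T}\le e^{N+1}n^4/M$.

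There are at most $\binom{T+N}N\le(en\log m/N)^N$ vectors $(j_r)$, and each $a$ extends to $N$ profiles. So the support of $\sigma$ has size at most
\[
3e\,Nn^4\Big(\frac{e^2n\log m}N\Big)^N .
\]
This is at most $e^{\delta n}$ if $K_2$ is large.
\end{proof}

\begin{lemma}\label{le:small}
There is $\delta>0$ such that w.h.p.\ no $\sigma\in\SE_{\lfloor n/2\rfloor}$ is supported on at most $e^{\delta n}$ profiles.
\end{lemma}

\begin{proof}
Recall that the variables $q_i(s)=1-F(u_i(s))$ are uniform. Call $s$ \emph{ordinary} if at least $n/4$ players have $q_i(s)\ge2/3$, and
\[
\prod_{i\in D}q_i(s)\ge e^{-n/20}\qquad\text{whenever }|D|\le\theta n .
\]
Since $\E[q_i(s)^{-1/2}]=2$, the second condition fails with probability at most $e^{h(\theta)n}2^{\theta n}e^{-n/40}$. Fix $\theta<1/8$ so small that this is exponentially small. The first condition also fails with exponentially small probability. Take $\rho_*$ and $K_1$ from Lemma~\ref{le:sparse} for the set of profiles that are not ordinary.

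Let $\sigma$ have support $S$, with $|S|\le e^{\delta n}$; the constant $\delta$ is chosen last. We use the following greedy bound. Given at most $e^{2\delta n}$ sets of players, each of size at least $\gamma n$, some subset of their union of size at most $2\delta n/\gamma+1$ meets them all.

\smallskip\noindent\emph{Case 1: $S$ contains an ordinary profile.}
Choose at most $2\delta n/\rho_*+1$ coordinates that distinguish any two points of $S$ more than $\rho_*n$ apart. The points of $S$ that agree with the given ordinary profile on these coordinates lie in a ball of radius $\rho_*n$. At most $K_1$ of them are not ordinary, and we eliminate these by fixing at most $K_1$ further coordinates. While more than one point remains, choose a coordinate on which the remaining points disagree, and fix it at its least frequent value among them. Each such step at least halves their number. If $\delta$ is small, we end with an ordinary $s\in S$ and a set $D$ with $|D|\le\theta n$, such that no other point of $S$ agrees with $s$ on $D$.

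Let $C$ be the union of $D$ and $\lceil n/4\rceil$ players with $q_i(s)\ge2/3$. Then
\begin{equation}\label{eq:ord}
\lceil n/4\rceil\le|C|\le n/2,\qquad\prod_{i\in C}q_i(s)\ge(2/3)^{\lceil n/4\rceil}e^{-n/20}.
\end{equation}
Consider any fixed pair $(s,C)$, and condition on payoffs at $s$ that satisfy \eqref{eq:ord}. Each $a\ne s_C$ makes all members better off against $s_{-C}$ with probability $\prod_{i\in C}q_i(s)$, independently over $a$. The expected number of such $a$ is at least $\frac12(4/3)^{n/4}e^{-n/20}\ge\frac12e^{n/50}$, so none exists with probability at most $\exp(-\frac12e^{n/50})$. Thus w.h.p.\ every pair satisfying \eqref{eq:ord} admits such an $a$. Our coalition plays it after the recommendation $s_C$, and all its members gain.

\smallskip\noindent\emph{Case 2: $S$ contains no ordinary profile.}
Put $w=1/(2K_1)$ and take $\tau$ from Lemma~\ref{le:low}. Choose $\rho\le\rho_*$ with $K_1\rho\le\tau/4$ and $K_1h(\rho)\le\tau/4$. Let $\rho_j=\rho(K_1+2)^{j-K_1}$ for $0\le j\le K_1$. By \eqref{eq:cher}, the set
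\[
T(s,\pi)=\{i:J_\pi(Y_i(s,\pi))>\beta\}
\]
has more than $\rho_0n$ elements with probability at most $2^ne^{-\beta\rho_0n}$. Fix $\beta\ge\log m$ so large that w.h.p.\ $|T(s,\pi)|\le\rho_0n$ for all $s$ and all $\pi\in\cP(K_1,\rho,w)$.

Let $s$ be a point of largest mass. At most $K_1-1$ other points of $S$ are within distance $\rho n$ of it. So, for some $j<K_1$, no point of $S$ has distance from $s$ in $(\rho_jn,\rho_{j+1}n]$. Call the points of $S$ within distance $\rho_jn$ of $s$ the \emph{cluster}. Their conditional probabilities, rounded down, define a pattern $\pi\in\cP(K_1,\rho,w)$, which moves a set $D$ of at most $K_1\rho_jn$ players.

Every other point of $S$ differs from $s$ in at least $\rho_0n$ coordinates outside $D\cup T(s,\pi)$. Hence some set $C_0$ of at most $2\delta n/\rho_0+1$ such coordinates distinguishes $s$ from all of them. Let $C_1$ consist of $\lceil\tau n/4\rceil$ players of $\Low(s,\pi)\setminus(D\cup C_0)$, and put $C=C_0\cup C_1$. For small $\delta$ this is possible, and $|C|\le n/2$. The points of $S$ that agree with $s$ on $C$ are exactly those of the cluster.

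Since $\beta_*=\infty$, we may use the targets \eqref{eq:split} at level $\beta+1$ for the members of $C_0$, and at level $\log m-\tau/2$ for those of $C_1$. For small $\delta$ their cost is
\[
(\beta+1)|C_0|+(\log m-\tau/2)|C_1|\le|C|\log m-\tau^2n/16 .
\]
By Lemma~\ref{le:rate}, the weighted target of each member $i$ exceeds $Y_i(s,\pi)$ by at least $\gamma_1=w\tau/(2t(\beta+1))$. Apply Lemma~\ref{le:dev} with $L=K_1$, $x_*=I^{-1}(\beta+1)$ and $\kappa=\min\{\gamma_1/2,\tau^2/16\}$. Conditionally on the recommendation $s_C$, the resulting lottery gives each member a gain of at least $\gamma_1-\kappa-K_1/n>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:thr}(ii)]
Take $\delta$ from Lemma~\ref{le:small} and then $K_2$ from Lemma~\ref{le:pareto}. Since $\SE_{n-g}\subseteq\SE_{\lfloor n/2\rfloor}$, w.h.p.\ $\SE_{n-g}$ is empty. So (ii) holds for every $K\ge K_2+1$.
\end{proof}

\section{Gaussian and binary payoffs}\label{se:ex}

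Under \eqref{A} we have $\SO\to\xopt$ in probability. This is \cite[Proposition~1]{QS} for $m=2$, and for every $m$ it follows from Chernoff's bound and Proposition~\ref{pr:lower} with $c=0$. The corollaries below are therefore direct consequences of Theorem~\ref{th:eff}. In both, $k$ and $c$ are as in that theorem and the limits are in probability.

\begin{corollary}
If $F$ is standard Gaussian, then $\Beq(\SE_k)\to\sqrt{2(1-c)\log m}$ and $\Weq(\SE_k)\to0$. In particular, for $c<1$,
\[
\frac{\SO}{\Beq(\SE_k)}\longrightarrow\frac1{\sqrt{1-c}} .
\]
\end{corollary}

The limiting price of stability thus does not depend on $m$. For $m=2$, pure Nash equilibria, when they exist, have $\ASU$ close to $1/\sqrt\pi$ by \cite[Theorem~1]{QS}. A mediator can beat this value while withstanding all coalitions of size $cn$, for any $c<1-1/(2\pi\log2)\approx0.77$.

\begin{corollary}
Let $m=2$ and let $F$ be Bernoulli with parameter $p\in(0,1)$. Then $\Weq(\SE_k)\to p$. If $p<1/2$, then $\Beq(\CP_k)$ converges to the solution $x\in[p,1)$ of
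\[
x\log\frac xp+(1-x)\log\frac{1-x}{1-p}=(1-c)\log2 .
\]
\end{corollary}

For $p=1/2$ the game is uniform among all games with binary payoffs. In this case $\SO\to1$, and the price of anarchy of pure Nash equilibria tends to about $4.40$ \cite{QS}. The price of anarchy of $k$-strong correlated equilibria tends to exactly $2$, for every $k$ from $2$ to $n-\log_2n-K$.

Some restriction on atoms is needed in Theorem~\ref{th:thr}(ii) and Theorem~\ref{th:eff}(ii). If $\Prob(X=b)>1/m$, then w.h.p.\ some profile pays $b$ to everyone, and that profile is $n$-resilient. Two questions remain open. We do not know whether Theorem~\ref{th:thr}(ii) extends to all distributions satisfying \eqref{A}. Also, when $c>0$ and \eqref{A} holds but \eqref{G} fails, our results give $x(c)$ only as an asymptotic lower bound for $\Beq(\SE_k)$.

\end{document}
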